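# THE WORST CASE OF THOMPSON SAMPLING ON MANY BERNOULLI ARMS LEAVES THE EDGE AND COMES BACK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Run Thompson sampling with uniform priors on one Bernoulli arm of mean $p$ and $K$ arms of mean $q\le p$. For $K=1$ the regret is known to be maximised on the edge $q=0$ up to horizon 17, and off it at 18. We ask whether such a departure is final, and show that for large $K$ it is not. Write the horizon as $T=\rho K\log K/\log\log K$, with $\rho$ in a compact subset of $(0,\infty)\setminus\{4\}$. (i) If $\rho<4$, every maximiser has $q=0$ exactly. (ii) If $\rho>4$, the maximiser leaves the edge shortly after each multiple of $K$ and is back on it by the next one. (iii) At certain horizons with $\rho$ slightly below 4, an instance with unequal suboptimal arms has larger regret than every instance $(p,q,\dots,q)$. The constant 4 arises because a success on a bad arm wastes $1+\lfloor\rho\rfloor$ rounds, and the largest price of a round lies strictly between $1/5$ and $1/4$.

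## 1. Introduction

**The algorithm.** There are $K+1$ Bernoulli arms, numbered $0,\dots,K$. In each round, an arm with $S$ successes and $F$ failures draws a fresh $\mathrm{Beta}(S+1,F+1)$ sample, and the arm with the largest sample is pulled [1]. Let $N_i(T)$ count the pulls of arm $i$ in the first $T$ rounds.

**The quantity.** Give arm 0 mean $p$ and all other arms mean $q$. This is the family behind the minimax lower bound of [2]. The regret
$$R_T(p,q)=(p-q)\big(T-\mathbb E N_0(T)\big)$$
is a polynomial on the triangle $\Omega=\{0\le q\le p\le1\}$. A *worst case* is a maximiser of $R_T$ on $\Omega$, and the *edge* is the side $q=0$. Our question is whether a worst case that has left the edge can return to it.

**What is in print.** The closest work is [7], which treats $K=1$. It proves that the worst case lies on the edge for $T\le17$ and leaves it at $T=18$, where the inward derivative turns positive. It considers neither a return nor more arms. For many arms, Jin, Xu, Xiao and Anandkumar [6] bound the regret by $O(\sqrt{KT\log K})$, which exceeds $T$ at our horizons. Han [5] determines the asymptotics of the pull counts for Gaussian-type Thompson sampling on a fixed instance. Sukenik and Merlis [9] illustrate by simulation that an additional optimal arm need not help. We know of no earlier result locating an exact maximiser for many arms.

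**Results.** Put $\rho=T\log\log K/(K\log K)$, let $m$ be the integer nearest to $T/K$, and set
$$\varepsilon=K^{-1/(m+1)},\qquad \lambda=\log(1/\varepsilon),\qquad w=\varepsilon K,\qquad T_m=\lfloor mK+w(\lambda-1)\rfloor .$$
Fix $0<a<b$. Throughout, $a\le\rho\le b$ and $K$ is sufficiently large. Then $w\lambda=o(K)$.

(i) *The edge.* If $\rho\le4-a$, or if $|T-T_m|\ge w\lambda/2$, every worst case has $q=0$ (Theorem 5.2). The second condition holds at $T=mK$.

(ii) *The departures.* If $\rho\ge4+a$ and $T=T_m$, then $\partial_qR_T>0$ at every maximiser over the edge (Theorem 5.3). The number of returns to the edge therefore grows faster than $\log K/\log\log K$ (Corollary 5.4).

(iii) *Unequal arms.* If $3.96\le\rho\le4-a$ and $T=T_m$, no instance $(p,q,\dots,q)$ maximises the regret over $[0,1]^{K+1}$ (Theorem 6.1).

Statements (i) and (ii) concern the triangle, and (iii) shows that this restriction matters. We claim nothing for horizons of smaller or larger order than $K\log K/\log\log K$, and we give no explicit lower threshold for $K$.

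**Method.** The algorithm visits the bad arms in sweeps of about $K$ pulls. At the edge maximiser, the probability $\pi$ of pulling arm 0 in round $T$ is small except near the end of a sweep. There it exceeds $1/5$ but stays below $1/4$ (Section 3).

A success on a bad arm earns one unit of reward. It also multiplies that arm's pull rate by about $m\approx\varepsilon^{-\rho}$, whereas a failure multiplies the rate by about $\varepsilon$. At the end of a sweep the success has therefore caused $1+\lfloor\rho\rfloor$ extra pulls, each costing $\pi$. To obtain $q=0$ exactly, we need this accounting with error $o(qT)$, however small $q$ is. That is the work of Section 4.

We borrow three ideas. Lemma 2.4 refines the inverse-probability argument of [1]. Lemma 4.1 is the basic coupling of particle systems [8]. The profile of Section 3 comes from a birth process with geometric rates, as in approximate counting [4].

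## 2. Preliminaries

**2.1. Conventions.** Limits are as $K\to\infty$, uniformly in $T$. Put $L=\log K$. The letters $C$ and $c$ denote large and small positive constants, and $\Lambda$ denotes a power $L^C$; all three may change from line to line. "Whp" means with probability $1-O(K^{-10})$. Additive errors $O(e^{-cL^2})$ are dropped, and only the first $2T$ rounds are considered. We have
$$m\asymp L/\log L,\qquad \lambda\asymp\log L,\qquad 1/\Lambda\le\varepsilon\le L^{-c},\qquad m=\varepsilon^{-\rho+o(1)}. \tag{1}$$

Write $y=1-p$, define $\theta$ by $e^\theta=Ky^{m+1}$, and let $\mathcal N_T(y,q)=\mathbb EN_0(T)$. A worst case minimises
$$U_T(y,q)=T-R_T=yT+p\,\mathcal N_T+q\,(T-\mathcal N_T). \tag{2}$$
Let $U_T^*$ be the minimum over the edge. If $|\theta|\le C\lambda$, then $yT=\varepsilon T+w\theta+o(w)$.

The *value* $Z_i$ of arm $i$ is one minus its sample, so the smallest value wins. The *level* of an arm is its number of failures. In state $(S,F)$ the value has distribution function $G_{S,F}(z)=\mathbb P[\mathrm{Bin}(S+F+1,z)>F]$ and density $(F+1)\binom{S+F+1}{S}z^F(1-z)^S$. By the likelihood-ratio order, its hazard rate $h_{S,F}$ increases in $S$ and decreases in $F$. Also $G_{0,F}=z^{F+1}$ and $1-G_{S,F}\ge(1-z)^S(1-G_{0,F})$. Hence
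$$1\le\frac{G_{S,F}}{G_{0,F}},\ \frac{h_{S,F}}{h_{0,F}}\le\binom{S+F+1}{S},\qquad z\le\frac{h_{0,F+1}}{h_{0,F}}\le2z. \tag{3}$$
Put $\kappa=3\sqrt\varepsilon$. Since $\binom{S+\ell+1+j}{S}\le(\ell+2)^S2^{S+j}$, there is an integer constant $C_0$ such that
$$G_{S,F}(z)\le z^{\ell+1}\quad\text{whenever } z\le\kappa,\ \ell\le L,\ F\ge\ell+C_0S. \tag{4}$$

**2.2. The bad arms run on common clocks.** Each arm reads its rewards from a table drawn in advance. At any time, at least $K/(2m+2)$ bad arms have at most $2m+1$ pulls. So the winning value exceeds $\kappa/2$ with conditional probability at most $e^{-L^2}$.

Read the table of arm $i\ge1$ until $F=50m+C_0S$ for the first time. Let $S_i$ be the number of successes read, and $M_i=50m+(C_0+1)S_i$ the number of entries. By (4), whp no arm is pulled more than $M_i$ times, so we replace later entries by failures.

Except in Lemmas 2.4(c) and 3.2, we condition on these tables and assume the following. There is a set $B$ of $k\le w\lambda^2$ *marked* arms, each with $S_i\le L^2$. The other $K'=K-k$ bad arms are *blank*, meaning $S_i=0$. Let $A_\ell$ count the blank arms at level at most $\ell$. Let $Z^*$ be the least blank value, and put $H(z)=-\log\mathbb P[Z^*>z\mid\text{past}]$.

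Let the rounds occur at the jumps of a unit Poisson process, and let $\Psi_t(z)$ be the conditional probability that all values exceed $z$. Define the *clocks*
$$\tau_{S,F}(t)=\int_0^t\!\int_0^1h_{S,F}(z)\Psi_u(z)\,dz\,du,\qquad \tau_\ell=\tau_{0,\ell}.$$
We use the random time change representation of a Markov jump process [3, Chapter 6]. It provides independent standard exponentials $E_{i,j}$, independent of the tables. The $j$-th pull of arm $i$ occurs when the clock of its current state has advanced by $E_{i,j}$ since its previous pull.

Put $\bar E_{i,\ell}=\sum_j\kappa^{\ell-F(j)}E_{i,j}$, where the sum is over the pulls due at levels $F(j)\le\ell$.

**Lemma 2.1.** *For $\ell\le L$ we have $\tau_{\ell+1}\le\kappa\tau_\ell$, and arm $i$ is above level $\ell$ once $\tau_\ell>\bar E_{i,\ell}$. Whp, at all times,*
$$A_\ell=(1+O(\kappa))K'e^{-\tau_\ell}+O(K^{0.6}),\qquad K'-A_\ell\le K'\tau_\ell+K^{0.6},$$
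*and every bad arm is above level $\ell$ once $\tau_\ell\ge L^3$.*

*Proof.* By (3) and the bound on the winning value, $d\tau_\ell\le\kappa^{\ell-F}d\tau_{S,F}$ for $F\le\ell$. This proves the first sentence. A blank arm thus leaves level $\ell$ when $\tau_\ell$ lies between $E_{i,\ell+1}$ and $\bar E_{i,\ell}$. Moreover $\mathbb P[\bar E_{i,\ell}>\tau]\le e^{-\tau}\prod_{d\ge1}(1-\kappa^d)^{-1}$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to both families. Finally, whp every $\bar E_{i,\ell}$ is below $L^3$. □

Write $\varepsilon_\ell=K^{-1/(\ell+1)}$.

**Lemma 2.2.** *Fix $J$ and $\delta>0$, and let $\delta m\le\ell\le2m$. Whp, as long as $\tau_\ell\le L^J$, we have $\tau_{j+1}\le4\varepsilon_\ell\tau_j$ for all $j\le\ell$, and*
$$\tau_{S,F}=\big(1+O(L^{-c})\big)\frac{\ell^S}{S!}\,\varepsilon_\ell^{F-\ell}\,\tau_\ell+O(e^{-L^{1/3}})\qquad(S,\ |F-\ell|\le J).$$

*Proof.* By Lemma 2.1, $A_{\ell+C}\ge K/2$. So $\Psi(z)\le\exp(-(z/\varepsilon_\ell)^\ell/\Lambda)$ for $z\ge\varepsilon_\ell$, and values above $\varepsilon_\ell(1+L^{-1/2})$ can be dropped. With (3) this gives the first claim. Values below $\varepsilon_\ell(1-L^{-1/2})$ contribute at most $\Lambda e^{-\ell/\sqrt L}$ to each clock in the display, whatever $\Psi$ is. Between the two bounds, $h_{S,F}/h_{0,\ell}$ equals the stated factor. □

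**Lemma 2.3.** *Fix $S_0$ and $\delta>0$. Suppose the $j$-th pull of arm $i$ is due in state $(S,\ell)$, with $S\le S_0$ and $\ell\le2m$. Outside an event of probability $O(L^{-3})$, it occurs when $\tau_\ell$ reaches a value*
$$\zeta\in[L^{-S_0-3},\,6\log L]. \tag{5}$$
*If $\ell\ge\delta m$, the following also hold.*

(a) *For deterministic $u>0$ and $\eta\le1$, $\mathbb P[u\le\zeta\le(1+\eta)u]\le C(\eta+L^{-c})$.*

(b) *There is a constant $J$ such that, if the preceding $J$ entries are failures, the pull occurs at $\tau_{S,\ell}=E_{i,j}+o_P(1)$.*

*Proof.* By (3) and Lemma 2.1, $L^{-S_0}E_{i,j}\le\zeta\le\bar E_{i,\ell}$, where the last sum may be stopped at pull $j$. The stopped sum has a bounded exponential moment of order $1/2$. This gives (5).

Apply (5) also to pull $j-J-1$. For large $J$, Lemma 2.1 shows that $\tau_\ell\le L^{-S_0-4}$ at that pull. Lemma 2.2 then gives
$$\zeta=(1+O(L^{-c}))\sum_{d=0}^Jc_dE_{i,j-d}$$
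with deterministic $c_d>0$. The sum is a $\mathrm{Gamma}(J+1)$ variable times an independent factor, so its logarithm has a bounded density. This proves (a). In case (b), $c_d/c_0=\varepsilon_\ell^d$. □

**2.3. The good arm is almost a fixed barrier.** Let $\xi_1,\xi_2,\dots$ be the failure indicators in the table of arm 0, and put $\xi_{-1}=1$, $\xi_0=0$. Using fresh standard exponentials $W_j$ in each round, realise the value of arm 0 after $N$ pulls as
$$Z^{(N)}=\sum_{j=-1}^NW_j\xi_j\Big/\sum_{j=-1}^NW_j .$$
Apply Bernstein's inequality to the sums of $W_j$ and of $W_j(\xi_j-y)$ over intervals. Outside an event of probability $e^{-cL^2}$, it gives
$$|Z^{(N)}-y|\le\frac{\Lambda}{\sqrt{N+1}},\qquad|Z^{(N')}-Z^{(N)}|\le\frac{\Lambda\sqrt{N'-N}}{N+1}\qquad(N\le N'\le2T). \tag{6}$$

Let $Y$ be the least value of a bad arm. Write $d_t(Z,Z')$ for the probability, given $\xi$ and the past, that $Y$ lies between $Z$ and $Z'$ in round $t$. Put $\|V\|=\mathbb E\big[\mathbb E[V^2\mid\xi]^{1/2}\big]$ and $u=\lceil K^{0.9}\rceil$.

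**Lemma 2.4.** *In (a) and (b), assume $\varepsilon/2\le y\le2\varepsilon$. Here $N_0$ is the current count of arm 0.*

(a) $\|\sum_td_t(Z_0,y)\|\le\Lambda\sqrt K$.

(b) *$\|\sum_td_t(Z_0,Z^{(N_0\vee u)})\|\le\Lambda K^{0.45}$, and $d_t(Z^{(N)},Z^{(N')})\le\Lambda\sqrt{|N-N'|}/u$ for $N,N'\ge u$.*

(c) *For arbitrary tables and $y'\ge\max(y,\varepsilon/2)$, the expected number of rounds with $Z_0>Y>y'+K^{-1/4}$ is at most $K^{0.7}$.*

*Proof.* Let $\psi_t(z)$ be the conditional probability that $Y>z$, and $p_t$ that of pulling arm 0. While $N_0=N$, we have $p_t\ge G\psi_t(y)$, where
$$G=\mathbb P[Z^{(N)}\le y\mid\xi]\ge y\,\mathbb P[\mathrm{Bin}(N,y)\ge \xi_1+\dots+\xi_N\mid\xi].$$
The last factor is a $p$-value, so $\mathbb E\min(1/G,2T)\le\Lambda$. Given $\xi$, the sum of $p_t$ up to the next pull of arm 0 has second moment at most 2. Thus
$$\Big\|\sum_{t:\,N_0=N}\big(p_t+\psi_t(y)\big)\Big\|\le\Lambda. \tag{7}$$
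The same argument applies with $\psi_t(y')$. Using it for $N<K^{0.6}$, and (6) for larger $N$, proves (c).

For a bad arm and $z\le1/2$ we have $zh_{S,F}\le-\Lambda\log(1-G_{S,F})$. This follows from $zG_{S,F}'\le(F+1)G_{S,F}$ when $G_{S,F}\le1/2$, and from $h_{S,F}\le(S+1)/(1-z)$ otherwise. Hence $|\psi_t'|\le\Lambda\psi_t\log(1/\psi_t)$ on $[y/2,1/2]$, and there
$$|\psi_t(z)-\psi_t(z')|\le\Lambda|z-z'|\max\big(\psi_t(z),\psi_t(z')\big).$$
By (6), $d_t(Z_0,y)\le\Lambda(N_0+1)^{-1/2}(p_t+\psi_t(y))$. The same bound holds for $d_t(Z_0,Z^{(u)})$ when $N_0<u$. Now sum (7) over $N$. The last claim of (b) follows from the display and (6). □

## 3. On the edge, the peak price of a round lies between one fifth and one quarter

For $\tau>0$ define
$$X(\tau)=K\Big(m-1+\sum_{j\ge0}(1-e^{-\varepsilon^j\tau})-\sum_{j<0}e^{-\varepsilon^j\tau}\Big)-w,\qquad\phi(X(\tau))=\frac{X'(\tau)}w,\qquad s=-\frac{w\phi'}{\phi}.$$
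Then $\phi$ is decreasing, $\phi(x-K)=\phi(x)/\varepsilon$, and $s$ has period $K$.

The range $1/2\le\tau\le1/\varepsilon$ covers $|x-mK|\le0.6K$. On it, with $\alpha=e^{\lambda-\tau}$ and $v=e^{-\varepsilon\tau}$,
$$\phi=(1+O(\varepsilon))(v+\alpha),\qquad s=(1+O(\varepsilon))\frac{\varepsilon v+\alpha}{(v+\alpha)^2}=\frac{\alpha}{(1+\alpha)^2}+o(1). \tag{8}$$
On this range it follows that
$$\phi\ge1/3,\qquad w|\phi'|\le2,\qquad\tau X'\ge cw\lambda,\qquad\tau|X''|\le C\lambda X'. \tag{9}$$
Everywhere $c\varepsilon\le s\le1/4+o(1)$, and for $x\le T_m$ we have $1/s\le C\phi$. When $\alpha\asymp1$,
$$X=T_m-w(\alpha+\log\alpha)+o(w). \tag{10}$$

Put $\omega(h)=1/(e^h-1)$. Define $\bar N=\bar N_T(\theta)$ and $\bar H$ by
$$\bar N=\int_{-\infty}^{T-\bar N}\omega(e^\theta\phi(x))\,dx,\qquad\bar H=e^\theta\phi(T-\bar N).$$
Since $s\le1/2$, we have $\bar N\ge w\,\omega(2\bar H)$.

From now on, $x$ also denotes the number of blank pulls so far, multiplied by $K/K'$.

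**Lemma 3.1.** *Let $|\theta|\le C\lambda$. Whp, whenever $|x-mK|\le CK$,*
$$x=X\big((1+O(L^{-c}))\tau_{m-1}\big),\qquad H(y)=e^{\theta+O(L^{-c})}\phi(x).$$
*With probability at least $1-K^{-0.1}$,*
$$N_0(T)\le\int_{-\infty}^{x(T)}\omega(e^{\theta-L^{-c}}\phi)+K^{0.7}, \tag{11}$$
*and, if $B=\emptyset$,*
$$\bar N_T(\theta+L^{-c})-K^{0.7}\le N_0(T)\le\bar N_T(\theta-L^{-c})+K^{0.7}. \tag{12}$$

*Proof.* By Lemmas 2.1 and 2.2, after a bounded shift of levels we may assume $\tau=\tau_{m-1}\in[1/2,1/\varepsilon]$. Then $\tau_m=(1+O(L^{-c}))\varepsilon\tau$.

We have $x/K=\sum_\ell(1-A_\ell/K')$. The levels below $m-1$ contribute $m-1$, up to an error smaller than any power of $1/L$. The levels above $m$ contribute $O(\varepsilon^2\tau)$. Lemma 2.1 gives $A_{m-1}$.

A blank arm enters level $m$ at $\tau_m=(1+O(L^{-c}))\varepsilon E+O(e^{-L^{1/3}})$, where $E_{i,m}\le E\le\bar E_{i,m-1}$. It then waits an independent exponential time on that clock. Applying the Dvoretzky–Kiefer–Wolfowitz inequality to both bounds gives
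$$A_m/K'=e^{-\tau_m}\big(1+\varepsilon+O(\varepsilon L^{-c}+\varepsilon e^{-\tau/2})\big).$$
Altogether $x=X(\tau)+O(L^{-c})\tau X'(\tau)$. The same counts give $H(y)=(1+O(L^{-c}))e^\theta(v+\alpha)$. The first display follows by (9).

At round $T$ some bad arm has at most $m$ pulls. So whp $\tau_m<L^3$, $x\le(m+C)K$ and $H(y)\ge1/\Lambda$. For large $C$ we also have $H(y)\ge L^2$ while $x\le(m-C)K$. Consider
$$\mathbf 1[\text{arm 0 is pulled}]-\omega(H(y))\,\mathbf 1[\text{a blank arm is pulled}].$$
If $Z_0$ were replaced by $y$, this would have conditional mean at most 0, and exactly 0 when $B=\emptyset$. The replacement changes the mean by at most $\Lambda d_t(Z_0,y)$. By Lemma 2.4(a), the total change and the martingale fluctuation both have $L^1$ norm at most $\Lambda\sqrt K$. Markov's inequality gives (11) and, when $B=\emptyset$, its reverse with the signs of the errors changed. In that case $x(T)=T-N_0(T)$, and (12) follows. □

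**Lemma 3.2.** *Every maximiser of $R_T$ over $\Omega$, or over the edge, satisfies $|\theta|\le C\lambda$ and $\mathcal N_T+qT\le Cw\lambda$.*

*Proof.* Take $q=0$ and $\theta=C\lambda$ in (12). This gives $U_T^*\le\varepsilon T+Cw\lambda$. So a maximiser has $\theta\le C\lambda$, $y+q\le2\varepsilon$ and $\mathcal N_T\le2\varepsilon T$.

Put $z=\max(y,\varepsilon/2)+K^{-1/4}$ and $\ell=\lceil\log T/\log(1/z)\rceil$. By (4), an arm with $F\ge\ell+C_0S$ wins with a value at most $z$ at most once in expectation. It is pulled at most $\ell+(C_0+1)S$ times in the other states, where $S$ is its final number of successes. By Lemma 2.4(c),
$$\mathbb EN_i(T)\le\ell+1+(C_0+1)q\,\mathbb EN_i(T)+r_i,\qquad\sum_ir_i\le K^{0.7}. \tag{13}$$
Sum over $i$ and use $\log T=m\lambda+O(\lambda)$. This yields
$$\log(\varepsilon/z)\le\frac{C\lambda}m\Big(1+\frac{\mathcal N_T+qT}K\Big)=o(1).$$
Hence $z=y+K^{-1/4}$ and $yT\ge\varepsilon T-Cw\lambda-o(\mathcal N_T+qT)$. By (2), $U_T\ge yT+(\mathcal N_T+qT)/2$. Comparison with the bound on $U_T^*$ proves both claims. □

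**Proposition 3.3.** *Let $y$ maximise $R_T$ over the edge. Then*
$$\mathcal N_T(y,0)\le w,\qquad U_T^*\le\varepsilon T+w\log\big(C\lambda/\phi(T)\big).$$
*There is a number $\pi$ such that arm 0 is pulled with probability $\pi+o(1)$ in each round $t$ with $|t-T|\le5$. It satisfies:*

(a) *$\pi\le1/4-c$;*

(b) *$\pi=o(1)$ if $|T-T_m|/w\to\infty$;*

(c) *$\pi\ge e^{-1.6}>1/5$ if $T=T_m$.*

*In particular, $U^*_{T+1}-U^*_T\le\pi+o(1)$.*

*Proof.* Put $\mathcal F(\vartheta)=\vartheta+\bar N_T(\vartheta)/w$ and $\theta_1=\theta+L^{-c}$. By (12) and optimality, $\theta_1$ minimises $\mathcal F$ on $[\theta_1-1,\theta_1+1]$ up to an error $\eta^2$, for some $\eta\to0$. Let $\theta'$ minimise $\mathcal F(\vartheta)+\eta|\vartheta-\theta_1|$ on this interval. Then $\theta'=\theta+o(1)$ and $\mathcal F'(\theta')=o(1)$.

In the rest of the proof, $\bar N$ and $\bar H$ are evaluated at $\theta'$, and $\pi=e^{-\bar H}$. By optimality, both $\bar N_T(\theta_1)$ and $\mathcal N_T(y,0)$ equal $\bar N+o(w)$. The lower bound in (12) then forces $N_0(T)=\bar N+o_P(w)$.

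Differentiating the definition of $\bar N$ gives
$$1+o(1)=-\frac{\partial_\theta\bar N}{w}=\frac{1-e^{-\bar H}}w\int_{-\infty}^{T-\bar N}\frac{h\,\omega(h)}{1-e^{-h}}\bigg|_{h=e^{\theta'}\phi(x)}dx=\pi\,\mathbb E[1/s]. \tag{14}$$
In the last expression, $s$ is evaluated where $e^{\theta'}\phi=h$, and $h$ is random with $\mathbb P[h>r]=\omega(r)/\omega(\bar H)$ for $r\ge\bar H$. Note that $h-\bar H$ is stochastically smaller than a standard exponential.

The bounds on $s$ give $\log4-o(1)\le\bar H\le C\lambda$. Since $h/(1-e^{-h})$ increases, (14) also gives $\bar N\le(1+o(1))w/\bar H$. The first two claims follow. Moreover $N_0(T)\ge w/\Lambda$ with probability $1-o(1)$. So (6) and Lemma 3.1 show that the pull probability is $\pi+o(1)$.

(a) We may assume $\bar H\le2$. Then $h/\bar H$ lies in each of $[1,1.1]$ and $[3,3.3]$ with probability at least $c$. By (8), $s\le0.24+o(1)$ unless $\phi\in\varepsilon^j[5/3,5/2]$ for an integer $j$. At most one of the two intervals meets that set. Thus $\mathbb E[1/s]\ge4+c$.

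(b) By (8) and (10), $s=o(1)$ on $[T-\bar N-Aw,\,T-\bar N]$ for every fixed $A$. So $w\ge\bar N\ge Aw\,\omega(2\bar H)$, which forces $\bar H\to\infty$.

(c) Suppose $\bar H\ge1.6$. By (10), the parameter $\alpha$ at $T-\bar N$ satisfies $-o(1)\le\alpha+\log\alpha\le5/8+o(1)$. Hence $1/2\le\alpha\le5/6$. For bounded $h/\bar H$, put $\beta=\alpha+(1+\alpha)(h-\bar H)/\bar H$. By (8),
$$1/s=2+\beta+1/\beta+o(1)\le\tfrac92+(\beta-2)^++o(1).$$
The bound $1/s\le Ch/\bar H$ lets us take expectations. It gives
$$\mathbb E[1/s]\le\tfrac92+\tfrac{55}{48}e^{-56/55}+o(1)<4.92 .$$
Since $e^{1.6}>4.95$, this contradicts (14).

For the last assertion, use the same $y$ at horizon $T+1$. □

## 4. A success on a bad arm acts as a delay

Consider first an ideal system with $K'$ blank arms. In place of arm 0 it has a *barrier*, whose value in each step is drawn independently from a prescribed law. The law may depend on the step. Let $V_v(\mathbf F)$ be the expected number of barrier wins in steps $v+1,\dots,n$, starting from the level vector $\mathbf F$.

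**Lemma 4.1.** $0\le V_v(\mathbf F+e_j)-V_v(\mathbf F)\le1$.

*Proof.* Generate both systems from the same uniforms and barrier values. They have the same winner unless arm $j$ wins in the system started from $\mathbf F$. Suppose it does. If an arm $j'$ wins in the other system, the discrepancy becomes $e_{j'}$. If the barrier wins there, the systems merge and that one has one extra win. □

Fix a large constant $S_0$, and call a marked arm *regular* if $S_i\le S_0$. Put $\Xi=0$ if all marked arms are regular, and $\Xi=K^{0.47}+\sum_{i\text{ irregular}}M_i$ otherwise. Let $k^*=k+\Xi$.

Call a round *visible* if an unmarked arm is pulled, and let $t_n$ be the $n$-th visible round. Let $\mathcal N'(n)$ be the expected number of pulls of arm 0 in $n$ rounds when the marked arms are deleted.

**Proposition 4.2.** *Let $|\theta|\le C\lambda$, $1\le k\le k^*\le Cw\lambda$ and $n=T-km+O(k)$. Then*
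$$|\mathbb EN_0(t_n)-\mathcal N'(n)|\le Ck^*.$$
*If also $k\le Cw\sqrt\lambda$ and $\mathcal N_T(y,0)\le w\sqrt\lambda$, the bound improves to $o(k)+C\Xi$.*

*Proof.* Whp $t_n\le2T$. Up to $t_n$ we have $x\le Kn/K'=T+O(k)$.

*Step 1: a decomposition.* Choose barrier laws, which may depend on $\xi$. Consider a round preceded by $v$ visible rounds, and let $\bar Z$ have the corresponding barrier law. Let $I$ be the blank arm attaining $Z^*$, and put
$$f(z)=\begin{cases}1+V_{v+1}(\mathbf F)-V_v(\mathbf F),&z<Z^*,\\V_{v+1}(\mathbf F+e_I)-V_v(\mathbf F),&z>Z^*.\end{cases}$$
Then $f(\bar Z)$ has conditional mean zero. By Lemma 4.1, the possible values of $f$ lie in an interval of length 1 containing 0. Let $\mathbf 1_B$ indicate that a marked arm is pulled. Summing over $t\le t_n$,
$$N_0(t_n)=V_0(\mathbf 0)+\sum f(\bar Z)-\sum f(\bar Z)\mathbf 1_B+\sum\big(f(Z_0)-f(\bar Z)\big)(1-\mathbf 1_B). \tag{15}$$
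A term of the third sum vanishes unless $Y$ lies between $Z_0$ and $\bar Z$. The run with the marked arms deleted satisfies the same identity, with the same $V_0(\mathbf 0)$. The first sum is a martingale in both runs, so only the other two need attention.

*Step 2: the third sum.* First take $\bar Z=y$, and apply (15) with any $v\le n$ in place of $n$. By Lemma 2.4(a), there are deterministic integers $r_v$, common to both runs, with
$$\mathbb E|N_0(t_v)-r_v|\le\Lambda(\sqrt K+k^*).$$
From now on take $\bar Z=Z^{(r_v\vee u)}$. Apply Lemma 2.4(b). Its second bound is at most $\Lambda K^{-0.4}$ in each of the at most $\Lambda k^*$ marked rounds. We obtain
$$\Big\|\sum d_t(Z_0,\bar Z)\Big\|\le\Lambda\big(K^{0.45}+K^{0.1}\sqrt{k^*}\big).$$
If $k^*\ge K^{0.47}$, the third sum therefore has mean $o(k^*)$ in both runs.

Suppose now that $k^*<K^{0.47}$, so that all marked arms are regular. We show that the two means differ by $o(k)$. Put
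$$\Gamma=\min\Big(1,\ \max_t\sum_{i\in B}\frac{\Lambda}{1+A_{F_i}}\Big),$$
where $F_i$ is the current level of arm $i$. We may assume $H(Z^*)\le L^2$. Since $H(z)\ge A_Fz^{F+1}$, (3) shows that, given $Z^*$, some marked value lies below it with probability at most $\Gamma$.

While arm $i$ is at level $\ell$, the count $A_\ell$ is at least the number of blank $j$ with $E_{j,\ell+1}>\bar E_{i,\ell}$. Given $\bar E_{i,\ell}$, that number is binomial. The reciprocal of one plus it has mean at most
$$\mathbb E\min\big(1,e^{\bar E_{i,\ell}}/K'\big)\le\mathbb E\big(e^{\bar E_{i,\ell}}/K'\big)^{1-1/L}\le\Lambda/K.$$
Hence $\mathbb E[\Gamma\mid\xi]\le\Lambda k/K$.

Let $e_t$ be the conditional mean of $f(Z_0)-f(\bar Z)$, and let $\mathcal E$ be its sum over the visible rounds. Then $\mathcal E$ is the same function of $\xi$ and the visible pulls in both runs.

Let $d_t^*$ be the conditional probability that $Z^*$ lies between $Z_0$ and $\bar Z$, and $b_t$ that of a marked pull. Then $|e_t|\le d_t^*\le d_t(Z_0,\bar Z)+b_t$. Therefore $\|\mathcal E\|\le\|\sum d_t^*\|\le\Lambda K^{0.47}$. The mean of the third sum differs from $\mathbb E\mathcal E$ by at most
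$$2\,\mathbb E\Big[\Gamma\sum d_t^*\Big]\le\Lambda\sqrt{k/K}\,K^{0.47}=o(k).$$

It remains to compare the laws of the visible pulls. Modify the true run as follows: keep the probabilities of marked pulls, but draw each visible pull as though the marked arms were absent. The visible pulls then have the law of the deleted run.

Let $\chi$ be the probability that all marked values exceed $\min(Z_0,Z^*)$, given this minimum. By data processing, one round contributes to the relative entropy at most
$$\mathbb E[\chi\log\chi]-\mathbb E\chi\log\mathbb E\chi\le\mathbb E[\chi\log\chi-\chi+1]\le\mathbb E(1-\chi)^2 ,$$
where expectations are conditional on the past. Here $\mathbb E(1-\chi)=b_t$, and $1-\chi$ is bounded by the current value of the quantity maximised in $\Gamma$. There are at most $\Lambda k$ marked pulls. So, given $\xi$, the total relative entropy is at most $\Lambda k\,\mathbb E[\Gamma\mid\xi]\le\Lambda k^2/K$.

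Relative entropy dominates squared Hellinger distance. By Cauchy–Schwarz, the two means of $\mathcal E$ differ by at most $\Lambda kK^{-1/2}K^{0.47}=o(k)$.

*Step 3: the second sum.* Irregular arms contribute at most $\Xi$. Fix a regular arm $i$. Put $y^-=y-K^{-0.4}$; by (6) we may assume $\bar Z\ge y^-$.

Recall that $f(\bar Z)$ has mean zero, and that it depends only on the level of $I$ when $Z^*\le y^-$. So a pull of arm $i$ contributes at most
$$\gamma+\mathbb P[Z^*>y^-]+\mathbb P[Z^*>y^-\mid i\text{ wins}] \tag{16}$$
in absolute value. Here probabilities are conditional on the past, and $\gamma$ is the total variation distance between the laws of the level of $I$ with and without conditioning on $i$ winning.

The arm has $O(m)$ pulls, so we may assume (5) at each of them. Consider a pull at level $\ell$, and let $\ell_*$ be the lowest blank level. Lemma 2.1 gives
$$A_\ell\ge K/(2L^6),\qquad\ell_*\ge\ell-C,\qquad\ell\le m+C.$$
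Choose $\ell_0=\lceil\delta m\rceil$ with $\delta$ so small that $\varepsilon_{\ell_0}\le L^{-S_0-10}$. If $\ell\le\ell_0$, the first claim of Lemma 2.2 gives $\ell_*\ge\ell$.

Unconditionally, $H(Z^*)$ is a standard exponential. Given that $i$ wins, it equals $H(Z_i)$ plus a standard exponential. The density of $Z_i$ is then proportional to $z^\ell e^{-H(z)}$ times a nonincreasing function. Under the density proportional to $z^\ell e^{-H(z)}$, integration by parts gives $\mathbb E[zH']=\ell+1$. Also $zH'\ge(\ell_*+1)H$. Hence, under both laws,
$$\mathbb EH(Z^*)\le3,\qquad\mathbb P[H(Z^*)\le r]\le r,\qquad\mathbb E|\log H(Z^*)|\le C. \tag{17}$$
Given $Z^*=z$, the level of $I$ has the same law $\nu_z$ in both cases. It gives level $j$ a weight proportional to $(A_j-A_{j-1})h_{0,j}(z)$.

*The term $\gamma$ for $\ell\le\ell_0$.* By (17), $Z^*\le2\varepsilon_{\ell_0}$ except with probability $O(L^{-3})$. For such $z$, (3) shows that $\nu_z$ gives mass at most $2zK/A_\ell=O(L^{-3})$ to levels other than $\ell$. So $\gamma=O(L^{-3})$.

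*The term $\gamma$ for $\ell>\ell_0$.* Now $1/\Lambda\le H(\varepsilon_\ell)\le\Lambda$. By (17), $Z^*\in[\varepsilon_\ell/2,2\varepsilon_\ell]$ except with probability $O(L^{-3})$.

Put $\lambda_\ell=\log(1/\varepsilon_\ell)$, and let $j$ be the least level with $\tau_j\le\lambda_\ell$. By (3) and Lemma 2.1, for $z$ in that range,
$$\frac{\nu_z(j+d)}{\nu_z(j)}\le C(4\varepsilon_\ell)^{d-1}e^{\tau_j-\lambda_\ell}\quad(d\ge1),\qquad\frac{\nu_z(j-1)}{\nu_z(j)}\le Ce^{\lambda_\ell-(1-\kappa)\tau_{j-1}}+o(1).$$
The boundedly many occupied levels below $j-1$ have mass $o(1)$. So the mean distance from $j$ under $\nu_z$ is $O(1)$. It is $o(1)$ unless $\tau_j$ or $\tau_{j-1}$ lies within $\sqrt\lambda$ of $\lambda_\ell$. Since $|j-\ell|\le C$, Lemmas 2.2 and 2.3(a) show that this exception has probability $O(\lambda^{-1/2})$.

Next, $z\,\partial_z\log h_{0,j'}=j'+o(1)$ at every occupied level $j'$. So $\|z\,\partial_z\nu_z\|_1$ is at most twice that mean distance, plus $o(1)$. Also $|\log(z/z')|\le|\log(H(z)/H(z'))|/\ell_*$. With (17) this gives $\mathbb E\gamma=o(1/m)$. Over all pulls of arm $i$, the terms $\gamma$ therefore sum to $o(1)$.

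*The other terms of (16).* By (17) they are at most $C\min(1,1/H(y))$. Since $H(y)\ge A_\ell y^{\ell+1}$, this is $O(L^{-3})$ for $\ell\le m-C$. Only boundedly many pulls remain, which proves the first bound of the proposition.

Under the additional hypotheses, (12) gives $\bar N_T(\theta+L^{-c})\le2w\sqrt\lambda$. By the definition of $\bar N$, this forces $e^\theta\phi(T-w\lambda^{3/4})\to\infty$. So by Lemma 3.1, a remaining pull contributes $o(1)$ unless $|x-T|\le w\lambda^{3/4}$. By (9) and Lemma 2.2, that event confines $\tau_\ell$ to a deterministic interval of relative length $O(\lambda^{-1/4})$. By Lemma 2.3(a) it has probability $o(1)$. □

We now average over the tables.

**Proposition 4.3.** *Let $|\theta|\le C\lambda$ and $0<\sigma=qT\le Cw\lambda$.*

(a) $|\mathcal N_T(y,q)-\mathcal N_T(y,0)|\le C\sigma$.

*Assume further that $\sigma$ and $\mathcal N_T(y,0)$ are at most $w\sqrt\lambda$.*

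(b) *There is a random integer $D$ with $0\le D\le Cw\sqrt\lambda$ and $\mathbb ED\le C\sigma$ such that*
$$\mathcal N_T(y,q)\ge\mathbb E\,\mathcal N_{T-D}(y,0)-o(\sigma).$$
*If $|T-T_m|\le w\lambda$ and $\rho\le4-a$, one can take $\mathbb ED\le(4+o(1))\sigma$.*

(c) *If $T=T_m$, $\rho\ge4+a$ and $\sigma\le1/K$, then*
$$\mathcal N_T(y,q)\le\mathcal N_T(y,0)-\sigma\big(\mathcal N_T(y,0)-\mathcal N_{T-5}(y,0)\big)+o(\sigma).$$

*Proof.* The runs with parameters $q$ and $0$ coincide unless a bad arm has a success in its first $2T$ entries. That event has probability at most $2K\sigma$. Errors $O(K^{-5})$ conditional on it are therefore harmless.

Mark the arms with $S_i\ge1$. For $r\ge1$,
$$\mathbb P[S_i\ge r]\le\mathbb P\big[\mathrm{Bin}(50m+(C_0+1)r,\,q)\ge r\big]\le\big(Cq(m/r+1)\big)^r, \tag{18}$$
and $mq\le L^{-c}$. Hence $\mathbb Ek\le C\sigma$. For large $S_0$ we also have $\mathbb E\Xi=o(\sigma)$. Indeed, the irregular $M_i$ have expected sum at most $C\sigma m(Cmq)^{S_0}$, and $\mathbb P[\Xi>0]\le\min(1,C\sigma^2/K)$. By (18) and Bernstein's inequality, we may assume that all $S_i\le L^2$ and that $k^*\le C\sigma+\sqrt K$.

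Condition on the tables. We apply Proposition 4.2 twice with the same set $B$: to the true tables, and to tables of failures only. The second run is the edge instance. In both runs
$$t_n=n+\sum_{i\in B}N_i(t_n),\qquad-(t_n-t)^+\le N_0(t)-N_0(t_n)\le(t-t_n)^+ .$$
Suppose $d_i$ and $d$ are bounded integers with the following properties.

- For regular arms in the true run, $\mathbb E(N_i(t_n)-m-d_i)^+=o(1)$.
- In the edge run, $\mathbb E(m+d-N_i(t_n))^+=o(1)$.

Take $n=T-\sum_B(m+d_i)$ and $D=\sum_B(d_i-d)$. Then, given the tables,
$$\mathbb EN_0(T)\ge\mathcal N_{T-D}(y,0)-\text{error}, \tag{19}$$
where the error is bounded as in Proposition 4.2. The opposite bounds on the counts give the opposite inequality.

*General counts.* While $x\le(m-C)K$ we have $H(y)\ge L^2$. By Lemma 2.4(a), with probability $1-K^{-0.1}$ arm 0 gets at most $K^{0.7}$ pulls in that period. So $|x(t_n)-mK|\le CK$. By Lemma 2.1 and (5), a regular arm then has $|N_i(t_n)-m|\le C$ except with probability $O(L^{-3})$. Thus $d_i=C$, $d=-C$ are admissible, and so is the opposite choice for the opposite inequality. This proves (a) and the first part of (b). It also gives $\mathbb EN_0(t_n)\le\mathcal N_T(y,0)+Ck^*$ in both runs.

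*Counts near $T_m$.* Let $|T-T_m|\le w\lambda$. By Markov's inequality, $|x(t_n)-mK|\le w\lambda^2$ with probability $1-o(1)$. Lemma 3.1 then gives $\lambda/2\le\tau_{m-1}\le\lambda^3$. By Lemma 2.2 and (1),
$$\tau_{m-1}\to\infty,\qquad\tau_m\to0,\qquad\tau_{1,m+3}=\varepsilon^{4-\rho+o(1)}.$$
Lemma 2.3(b) now gives the following, each with probability $1-o(1)$.

- An arm whose first $m$ entries are failures has exactly $m$ pulls.
- An arm with $S_i=1$, whose success lies among its first $m-J$ entries, has at most $m+4$ pulls if $\rho\le4-a$. It has at least $m+5$ pulls if $\rho\ge4+a$.

The expected number of arms of the second kind is $(1+o(1))\sigma$. The expected number of marked arms of neither kind is $o(\sigma)$. For (b), take $d=0$, and take $d_i=0$, $4$ and $C$ in these three cases. For (c), use the opposite of (19) with $d=0$ and $d_i=0$, $5$ and $-C$. There the tables with $k\ge2$ contribute only $o(\sigma)$. □

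## 5. The worst case leaves the edge and returns in every sweep

**Lemma 5.1.** *Every worst case satisfies $qT+\mathcal N_T(y,0)\le Cw\log\lambda$.*

*Proof.* By Lemma 3.2 and Proposition 4.3(a), $\mathcal N_T(y,0)\le Cw\lambda$. Evaluate $\bar N$ and $\bar H$ at $\theta+L^{-c}$. By (12), $w\,\omega(2\bar H)\le\bar N\le Cw\lambda$, so $\bar H\ge c/\lambda$. By (9), $\phi(T-\bar N)\le C\lambda\phi(T)$. Hence $e^\theta\ge c/(\lambda^2\phi(T))$.

On the other hand, (2) and Proposition 3.3 give
$$w\theta+\tfrac12\big(\mathcal N_T(y,q)+qT\big)\le w\log\big(C\lambda/\phi(T)\big).$$
So $\mathcal N_T(y,q)+qT\le Cw\log\lambda$. Apply Proposition 4.3(a) once more. □

**Theorem 5.2.** *If $\rho\le4-a$, or if $|T-T_m|\ge w\lambda/2$, every worst case has $q=0$.*

*Proof.* Suppose a worst case has $\sigma=qT>0$. By Lemmas 3.2 and 5.1, Proposition 4.3(b) applies. Together with (2) it gives
$$U_T(y,q)\ge\mathbb E\,U_{T-D}(y,0)+(1-o(1))\sigma\ge U_T^*-\mathbb E[U_T^*-U_{T-D}^*]+(1-o(1))\sigma .$$
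Apply Proposition 3.3 at each horizon between $T-D$ and $T$.

If $|T-T_m|\ge w\lambda/2$, part (b) bounds every increment of $U^*$ by $o(1)$. The subtracted term is then at most $o(\sigma)$.

Otherwise $\rho\le4-a$, and part (a) bounds that term by $(1/4-c)(4+o(1))\sigma$.

In both cases $U_T(y,q)>U_T^*$, a contradiction. □

**Theorem 5.3.** *If $\rho\ge4+a$ and $T=T_m$, then $\partial_qR_T\ge cT$ at every maximiser over the edge. In particular, no worst case lies on the edge.*

*Proof.* Let $y$ be such a maximiser and let $0<\sigma\le1/K$. By Propositions 3.3(c) and 4.3(c),
$$U_T(y,q)\le U_T(y,0)-\big(5e^{-1.6}-1-o(1)\big)\sigma ,$$
uniformly in $\sigma$. Divide by $q$ and let $q\downarrow0$ with $K$ fixed. □

At these points $\partial_pR_T=0$, so $\partial_qR_T$ is the inward derivative of [7]. Its positivity means that improving every bad arm slightly *lowers* the expected total reward.

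**Corollary 5.4.** *For every fixed $A$ and all large $K$, as $T$ increases the worst case leaves the edge and returns to it at least $A\log K/\log\log K$ times.*

*Proof.* Take $a=1/2$ and $b=A+7$. Consider the integers $m$ between $5L/\log L$ and $(A+6)L/\log L$. For each of them $mK<T_m<(m+1)K$. Theorem 5.2 applies at the two outer horizons, and Theorem 5.3 at the middle one. □

## 6. Unequal bad arms beat the whole triangle

An arm with one success wastes a whole number of rounds. An arm with many successes wastes nearly $1+\rho$ rounds per success. Concentrating the successes on a few arms therefore hurts the learner before $\rho$ reaches 4.

**Theorem 6.1.** *Let $3.96\le\rho\le4-a$ and $T=T_m$. Some instance in $[0,1]^{K+1}$ has regret at least $\max_\Omega R_T+cw$.*

*Proof.* By Theorem 5.2, it suffices to beat the edge. Let $y$ maximise $R_T$ over the edge. Fix a large $\mu$ and then a small $\eta$. Mark $k=\lfloor\eta w\rfloor$ arms, give them mean $\mu/m$, and leave the other bad arms at mean 0. By (18), whp all $S_i\le L^2$. Inequality (13) holds for each marked arm with $q=\mu/m$, so these arms earn expected reward at most $(1+o(1))k\mu$.

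Consider the time at which $\tau_{m-1}=1$. Whp every bad arm then has at least $m-C$ pulls, with $C$ independent of $\mu$.

The number $S$ of successes in the first $m$ entries of a marked table is asymptotically Poisson with mean $\mu$. With probability $1-o(1)$, no success lies within a given bounded distance of entry $m$. For bounded $S\ge1$ and $d=\lfloor3.955S\rfloor$, Lemma 2.2 gives
$$\tau_{S,m-1+d}=\varepsilon^{d-\rho S+o(1)}\to\infty .$$
By Lemma 2.3(b), such an arm has at least $m+4.955S-1$ pulls with probability $1-o(1)$. Truncate $S$ at a constant large enough to retain mean $\mu-1$. Then, with probability $1-o(1)$, the marked arms have at least $km+D$ pulls, where $D=k(4.955\mu-C)$.

If this time comes before round $T$, it follows that $x(T)\le T-N_0(T)-D+o(w)$. Then (11) gives
$$N_0(T)\le\bar N_{T-D}(\theta-L^{-c})+o(w).$$
If it does not, then $x(T)\le mK-K/3$, and (11) gives $N_0(T)=o(w)$. On the event of probability $o(1)$ where the count of marked pulls fails, the same argument with $D=-Ck$ changes the bound by $O(w)$. Hence the displayed bound holds in expectation.

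Let $\theta'$ be as in Proposition 3.3; here $e^{\theta'}\ge c$. The formula for $\partial_\theta\bar N$ in (14), with $1/s\le C\phi$, gives $|\partial_\theta\bar N|\le Cw$ near $\theta'$. Also $\partial_T\bar N=e^{-\bar H}$, and $\log\bar H$ changes by $O(D/w)$ between horizons $T-D$ and $T$. By Proposition 3.3(c),
$$\mathbb EN_0(T)\le\mathcal N_T(y,0)-(e^{-1.6}-C\eta\mu)D+o(w).$$
The regret therefore exceeds the edge maximum by at least
$$k\big[(e^{-1.6}-C\eta\mu)(4.955\mu-C)-\mu\big]-o(w).$$
Since $e^{1.6}<4.955$, this is at least $cw$ for large $\mu$ and small $\eta$. □

## 7. Verification

No step relies on a computer, and the proofs have not been formalised. The numerical inputs can be checked by hand:
$$\tfrac56+\log\tfrac56>\tfrac58,\qquad\tfrac{55}{48}e^{-56/55}<0.42,\qquad4.95<e^{1.6}<4.955 .$$

## 8. Questions

(1) Is the worst case on the edge at every horizon $T=o(K\log K/\log\log K)$? If so, the many-armed analogue of the horizon 18 of [7] is $(4+o(1))K\log K/\log\log K$.

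(2) At what horizon do the returns stop, and what is the least $K$ for which one occurs?

(3) What does a maximiser over $[0,1]^{K+1}$ look like? Theorem 6.1 shows only that, at certain horizons, its suboptimal means cannot all be equal.

## References

[1] S. Agrawal and N. Goyal, *Further optimal regret bounds for Thompson sampling*, AISTATS 2013; arXiv:1209.3353.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, *The nonstochastic multiarmed bandit problem*, SIAM J. Comput. **32** (2002), 48–77.

[3] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[4] P. Flajolet, *Approximate counting: a detailed analysis*, BIT **25** (1985), 113–134.

[5] Q. Han, *Thompson sampling: precise arm-pull dynamics and adaptive inference*, arXiv:2601.21131 (2026).

[6] T. Jin, P. Xu, X. Xiao and A. Anandkumar, *Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits*, NeurIPS 2022; arXiv:2206.03520.

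[7] Korea Superintelligence Labs, *The exact worst case of Thompson sampling on two Bernoulli arms at horizons up to eighteen*, preprint.

[8] T. M. Liggett, *Interacting Particle Systems*, Springer, 1985.

[9] N. Sukenik and N. Merlis, *Expected sample complexity in multi-armed bandits*, arXiv:2610.09929 (2026).
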